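# Tight Bulow–Klemperer Bounds for Selling Independent Regular Items to a Single Winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ i.i.d. additive bidders with independent item values, and a seller who may serve only one of them. The seller can still screen the winner with arbitrary lotteries over the items. Let $\mathrm{XREV}_n$ be the optimal revenue of such a single-winner mechanism, and let $\mathrm{BSPA}_N$ be the revenue of a second-price auction for the grand bundle with $N$ bidders. For regular items, $N=n+1$ bidders match $\mathrm{XREV}_n$ when there is one item (Bulow and Klemperer, 1996) or one original bidder (Huang, 2026).

We show that the common generalization is quadratic. For any number of independent regular items,
$$\mathrm{XREV}_n\le \mathrm{BSPA}_{O(n^2)},$$
and two items already require $\Omega(n^2)$ bidders. Between $n$ and a small multiple of $n^2$ bidders, the worst-case fraction of revenue lost is $\Theta(n^2/N^2)$. For independent $\alpha$-strongly regular items with fixed $0<\alpha<1$, the tight number of bidders is
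$$\Theta_\alpha\big(n^{2/(1+\alpha)}\big).$$
The upper bound in this case follows from a Brunn–Minkowski inequality for heavy-tailed sums whose constants do not depend on the number of summands.

## 1 Introduction

Bulow and Klemperer [BK96] asked whether the seller of a company should look for another bidder or bargain optimally with those already present. For one item and i.i.d. regular values, they showed that a second-price auction with $n+1$ bidders earns at least the optimal revenue from $n$.

A company, however, consists of many assets. Even when it must go to a single buyer, the seller can bargain over which assets the deal includes, and this is a multidimensional screening problem. Huang [Hua26] recently showed that competition still wins against one buyer. For any number of independent regular items, a second-price auction for the grand bundle with two bidders matches every one-bidder mechanism.

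One theorem thus covers many bidders and one item, and the other covers one bidder and many items. Against mechanisms that divide the items among several bidders, no common extension can be independent of the number of items. Bundling can then need exponentially many bidders in that number [BCF+25], because it forgoes the gain from giving each item to the bidder who values it most. That gain is absent from both theorems, since each compares two mechanisms with a single winner. This suggests a different question:

> *How many bidders does the grand-bundle second-price auction need to match every single-winner mechanism for $n$ bidders?*

The two known cases suggest $n+1$. We show that the answer for regular items is $\Theta(n^2)$, for every number of items from two onward.

### 1.1 Our Results

Bidders are additive and i.i.d., with values for $m$ items drawn from a product distribution $D$. Let $\mathrm{XREV}_n(D)$ be the optimal revenue of a Bayesian truthful mechanism for $n$ bidders in which at most one bidder receives items. Let $\mathrm{BREV}_n(D)\le\mathrm{XREV}_n(D)$ be the revenue of the optimal grand-bundle auction. Let $\mathrm{BSPA}_N(D)$ be the expected second-highest of $N$ bundle values.

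**Bundling under Regularity.** Our first result covers both exact and approximate recovery.

**Theorem 1.1 (Regular items).** *If every marginal is regular, then*
$$\mathrm{XREV}_n(D)\le\mathrm{BSPA}_N(D)\qquad\text{whenever } N\ge 23040\,n^2 .$$
*Moreover, $\mathrm{BSPA}_N(D)\ge\big(1-(81n/N)^2\big)\mathrm{XREV}_n(D)$ for every $N\ge2$.*

We have not optimized the constants. In particular, the theorem does not recover Huang's sharp count at $n=1$.

**Strong Regularity.** The $\alpha$-strongly regular distributions [CR14] interpolate between regularity ($\alpha=0$) and a monotone hazard rate ($\alpha=1$). For them, fewer bidders suffice, even against the full surplus of a single winner. Write $S_{\max}$ for the largest of $n$ bundle values.

**Theorem 1.2 (Strongly regular items).** *For every $0<\alpha<1$ there is a constant $C_\alpha$ such that, if every marginal is $\alpha$-strongly regular and $N\ge C_\alpha n^{2/(1+\alpha)}$, then*
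$$\mathrm{XREV}_n(D)\le\mathbb E[S_{\max}]\le\mathrm{BSPA}_N(D).$$

**Matching Lower Bounds.** All three rates are tight. The lower bound needs only two items, and it holds against the weaker benchmark $\mathrm{BREV}_n$.

**Theorem 1.3 (Two items are hardest).** *For every $0\le\alpha<1$ there is $c_\alpha>0$ with the following property. Whenever $n\le N\le c_\alpha n^{2/(1+\alpha)}$, there is a product $D$ of two bounded $\alpha$-strongly regular distributions with $\mathrm{BREV}_n(D)>0$ and*
$$\mathrm{BSPA}_N(D)\le\big(1-c_\alpha n^2/N^2\big)\,\mathrm{BREV}_n(D).$$
*The bound remains true if the second-price auction uses the best anonymous reserve for $D$.*

Since $\mathrm{BSPA}_N$ is nondecreasing in $N$, exact recovery takes $\Theta_\alpha(n^{2/(1+\alpha)})$ bidders in the worst case, for each $0\le\alpha<1$. For regular items and all sufficiently small $\varepsilon>0$, recovering a $1-\varepsilon$ fraction takes $\Theta(n\min\{n,\varepsilon^{-1/2}\})$ bidders.

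### 1.2 Our Techniques

**Why the answer is quadratic.** Suppose that one item is worth nearly $1$ to a $1/n$ fraction of bidders and noticeably less to the rest. Suppose that a second item has an equal-revenue tail with small monopoly revenue $r$. By pooling bids near $1$, a bundle auction can charge a high price to anyone who draws a rare high value for the second item. This earns a premium of order $nr$. In a second-price auction, only about $N/n$ bidders are competitive, and their rivalry earns a premium of order $rN/n$. The two premiums meet at $N\approx n^2$.

**Charging to a quantile gap.** Let $a\le b$ be the upper quantiles of the bundle value $S$ at probabilities of order $1/n$ and $1/N$. On the interval $[a,b]$, the larger market gains a constant fraction of $T:=b-a$ over the smaller one. It remains to show that the profit available from one bidder above the level $b$ is a small multiple of $T/n$. For a single regular value, this follows from concavity. A sum of regular values need not be regular, however, and its tail can fall sharply and then flatten.

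**Splitting the bundle.** Fix $q$ of order $1/n$, and let $f(I)$ be the upper $q$-quantile of the value of a set $I$ of items. By independence, $S$ reaches $f(I)+f(I^c)$ with probability at least $q^2$. By a union bound, it exceeds this level with probability at most $2q$. Once $N$ is of order $n^2$, all of these levels lie in $[a,b]$.

This makes $f$ additive up to $O(T)$, so we can center the items at numbers $z_j$ for which the partial sums of $V_j-z_j$ rarely rise by more than $3T$. Regularity then controls the large jumps of this walk, and Huang's theorem bounds the revenue from screening on them.

**Fewer than $n^2$ bidders.** Splitting gives no information when $1/N$ exceeds $q^2$. For strongly regular items, we instead prove an inequality that interpolates between two tail probabilities of $S$. It weakens the one-item inequality by a constant factor, and this slack lets it survive the addition of any number of items.

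### 1.3 Related Work

The closest work is [Hua26], which settles $n=1$ and notes that regularity is not preserved by bundling. Beyhaghi, Cai, Feng, Li, and Weinberg [BCF+25] show that separate second-price auctions need $\Theta(n/\alpha)$ extra bidders under $\alpha$-strong regularity. They treat bundles of items with monotone hazard rates by using closure of that class under sums. Theorem 1.3 shows that no linear bound holds for bundling at any $\alpha<1$.

The competition complexity of separate auctions against the unrestricted optimum is determined in [EFF+17, FFR18, BW19, DRWX24], and approximate recovery is studied in [FFR18, CS21]. For several original bidders, the auctions in these works divide the items. For one irregular item, Sivan and Syrgkanis [SS13] obtain approximation guarantees for mixtures of regular distributions. Feng and Jin [FJ24] show that, for quasi-regular values, one extra bidder matches the best anonymous reserve but need not match the optimal auction.

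Several ingredients are borrowed. Charging a cost for selecting a bidder is a form of ex ante relaxation [Ala14]. Lemma 3.2 uses the core–tail and marginal-mechanism arguments of [LY13, HN17, BILW20]. Our stopping arguments follow those of Ottaviani and Hoffmann-Jørgensen (see [LT91]). The centering step was suggested by the theorem of Kalton and Roberts on nearly additive set functions [KR83], although we need only an elementary version. Lemma 4.1 starts from the transport proof of the Borell–Brascamp–Lieb inequality [Bor75, BL76]. Our lower bound pairs a bounded value with a heavy-tailed one, as in [HR09, Hua26], and pools bids, as in [Mye81, BW19].

## 2 Preliminaries

Each bidder draws a nonnegative vector $V=(V_1,\dots,V_m)$ from $D=\prod_jF_j$. For a set $I$ of items, put $S_I:=\sum_{j\in I}V_j$. Write $S:=S_{[m]}$ and $Q(t):=\Pr[S>t]$. The upper quantile $v_X(q):=\sup\{t\ge0:\Pr[X\ge t]\ge q\}$ of a nonnegative variable satisfies
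$$\Pr[X>v_X(q)]\le q\le\Pr[X\ge v_X(q)].$$

**Mechanisms and Benchmarks.** The supremum defining $\mathrm{XREV}_n$ ranges over Bayesian incentive compatible, interim individually rational mechanisms that never give items to two different bidders in the same outcome. Randomization is allowed. For one bidder, $\mathrm{XREV}_1$ is the unrestricted optimum $\mathrm{REV}$. We write $\mathrm{SREV}$ for the sum of the items' monopoly revenues.

Consider a truthful, individually rational one-bidder mechanism with allocation $x(v)\in[0,1]^m$ and payment $p(v)$. Put $y(v):=\max_jx_j(v)$, so that $p\le Sy$. For $\beta\ge0$, define the *profit above $\beta$* by
$$\Pi(\beta):=\sup_{(x,p)}\mathbb E\big[(p(V)-\beta y(V))^+\big].$$
If $\beta\le\beta'$, then $(p-\beta y)^+-(p-\beta'y)^+\le\min\{(S-\beta)^+,\beta'-\beta\}$. Therefore
$$\Pi(\beta)\le\Pi(\beta')+\int_\beta^{\beta'}Q(t)\,dt.\tag{1}$$

Let $B_N(s):=\Pr[\mathrm{Bin}(N,s)\ge2]$, so that $\mathrm{BSPA}_N=\int_0^\infty B_N(Q(t))\,dt$. The next estimates are proved in Appendix A.

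**Lemma 2.1.** *Let $N\ge12n$ and $s\in[0,1]$. Then $B_N(s)\ge\min\{1,Ns\}^2/6$. If $s\ge1/N$, then also $B_N(s)\ge1-(1-s)^n$.*

**Regularity.** For $0\le\alpha<1$, put $\lambda:=1-\alpha$ and $\gamma:=1/\lambda$. Let $U$ and $U'$ be independent and uniform on $(0,1)$. A value is *$\alpha$-strongly regular* if it is distributed as $g(U^{-\lambda})$ for some concave, nondecreasing $g:(1,\infty)\to[0,\infty)$. It is *regular* if this holds with $\alpha=0$, which is equivalent to concavity of the revenue curve $qg(1/q)$.

This is the usual notion, with an atom permitted at the top of the support. Indeed, for a smooth distribution the virtual value at $v=g(t)$ satisfies $\phi(v)-\alpha v=\lambda(g(t)-tg'(t))$. This is nondecreasing exactly when $g$ is concave.

We use one result as a black box.

**Theorem 2.2 ([Hua26, Theorem 1.1 and Lemma 2.1]).** *For one additive bidder and $k$ independent regular items, $\mathrm{REV}\le2\,\mathrm{BREV}_1\le2k\,\mathrm{SREV}$.*

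## 3 Competition Complexity under Regularity

This section proves Theorem 1.1. We reduce it to a bound on $\Pi$, give a general criterion for such a bound, and apply the criterion twice.

### 3.1 The Quantile Comparison

Throughout Sections 3 and 4, assume $N\ge12n$ and put
$$a:=v_S\!\left(\tfrac1{12n}\right),\qquad b:=v_S\!\left(\tfrac1N\right),\qquad T:=b-a\ge0 .$$

**Lemma 3.1.** *We have $\mathrm{BSPA}_N\ge b/6$, and*
$$\mathrm{XREV}_n\le\mathbb E[\min\{S_{\max},b\}]+n\Pi(b),\tag{2}$$
$$\mathrm{BSPA}_N\ge\mathbb E[\min\{S_{\max},b\}]+\frac T{12}+\frac{N^2}6\int_b^\infty Q(t)^2\,dt.\tag{3}$$

*Proof.* Fix a single-winner mechanism. Each bidder's interim rule is a truthful, individually rational one-bidder mechanism, and it satisfies
$$p\le y\min\{S,b\}+(p-by)^+.$$
Here $y$ is at most the bidder's interim probability of receiving anything. There is at most one winner, so the first terms sum to at most $\mathbb E[\min\{S_{\max},b\}]$ in expectation. This proves (2).

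For $t<b$ we have $Q(t)\ge1/N$. By Lemma 2.1, $B_N(Q(t))$ is then at least $1/6$ and at least $\Pr[S_{\max}>t]$. The first bound gives $\mathrm{BSPA}_N\ge b/6$. For $a\le t<b$ we also have $\Pr[S_{\max}>t]\le nQ(t)\le1/12$, which leaves a surplus of at least $1/12$. For $t\ge b$ we have $Q(t)\le1/N$, so $B_N(Q(t))\ge N^2Q(t)^2/6$. Integrating proves (3). ∎

### 3.2 Bounding the Profit

We reveal the items in order and regard their centered values as the steps of a random walk. If this walk rarely rises by more than $h$, then little profit is available above the sum of the centers plus $h$.

**Lemma 3.2.** *Let the items be regular. Fix $h\ge0$, $0\le\eta\le1/8$, centers $z_j\in\mathbb R$, and caps $0\le c_j\le z_j+h$. Put $\pi_j:=\Pr[V_j>c_j]$, and suppose that:*

1. *for every $0\le i<m$, $\ \Pr\big[\exists k>i:\sum_{j=i+1}^k(V_j-z_j)>h\big]\le\eta$;*
2. *$\sum_j\pi_j\le2\eta$;*
3. *$\Pr[V_j\ge c_j-h]\ge2\pi_j$ for every $j$.*

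*Then $\Pi(\beta)\le13\eta h$ for every nonnegative $\beta\ge h+\sum_jz_j$.*

*Proof.* Put $W_j:=\min\{V_j,c_j\}$ and $J:=\{j:V_j>c_j\}$. Since $W\cdot x\le y\sum_jW_j$, every mechanism satisfies
$$(p-\beta y)^+\le(p-W\cdot x)^++\Big(\sum_jW_j-\beta\Big)^+.\tag{4}$$

*The excess values.* Suppose $\pi_j>0$, and write $V_j=g(1/U)$. We have $g(1/\pi_j)\le c_j$, and condition 3 gives $g(1/(2\pi_j))\ge c_j-h$. By concavity, the slope of $g$ to the right of $1/\pi_j$ is at most $2\pi_jh$. Conditional on $j\in J$, the excess $V_j-c_j$ is therefore distributed as
$$g\big(1/(\pi_jU')\big)-c_j\le 2h/U'.$$
Thus it is regular and has monopoly revenue at most $2h$.

Condition on $W$ and $J$. The excesses of the items in $J$ remain independent. Allocating $x$ and charging $p-W\cdot x$ leaves utilities unchanged, so it is a truthful, individually rational mechanism for these excesses. Delete its negatively priced options; every type that paid a nonnegative price keeps its choice. Theorem 2.2 now bounds the conditional mean of $(p-W\cdot x)^+$ by $4h|J|^2$. By independence and condition 2,
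$$\mathbb E|J|^2\le2\eta+4\eta^2\le\tfrac52\eta.$$
The first term on the right of (4) thus has mean at most $10\eta h$.

*The capped values.* The walk $R_k:=\sum_{j\le k}(W_j-z_j)$ has independent increments, each at most $h$. Set $\tau_0:=0$, and let $\tau_{\ell+1}$ be the first $k>\tau_\ell$ with $R_k>R_{\tau_\ell}+h$, if there is one. Let $L$ be the largest $\ell$ for which $\tau_\ell$ exists.

Condition 1, independence, and $W_j\le V_j$ give $\Pr[L\ge\ell]\le\eta^\ell$. The walk gains at most $2h$ between consecutive stopping times, and at most $h$ after the last one. Hence $R_m\le2hL+h$, and the second term in (4) is at most $2hL$. Its mean is at most $2h\eta/(1-\eta)\le3\eta h$. ∎

### 3.3 Exact Recovery

With quadratically many bidders, we can choose centers for which $h$ is a constant multiple of $T$.

**Lemma 3.3.** *If the items are regular and $N\ge3(48n)^2$, then $\Pi(b)\le1920\,nT/N$.*

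*Proof.* Put $q:=1/(48n)$ and $\eta:=1/(Nq)\le q/3$. Then
$$\Pr[S\ge a]\ge4q,\qquad\Pr[S>b]\le q\eta<q^2 .$$
For a set $I$ of items, let $f(I):=v_{S_I}(q)$, so that $f(\varnothing)=0$. The bundle value reaches $f(I)+f(I^c)$ with probability at least $q^2$, and exceeds it with probability at most $2q$. Consequently,
$$a\le f(I)+f(I^c)\le b.\tag{5}$$

Let $I$ and $I'$ be disjoint. Since $\Pr[S\ge a]>3q$, some realization satisfies all of
$$S\ge a,\qquad S_{I^c}\le f(I^c),\qquad S_{(I')^c}\le f((I')^c),\qquad S_{I\cup I'}\le f(I\cup I').$$
For this realization, (5) gives $S_I\ge a-f(I^c)\ge f(I)-T$, and likewise $S_{I'}\ge f(I')-T$. Adding these inequalities yields
$$f(I)+f(I')\le f(I\cup I')+2T.\tag{6}$$

Choose
$$z_j:=f([j])-f([j-1]),\qquad h:=3T,\qquad c_j:=f(\{j\})+T.$$
For every interval $I=\{i+1,\dots,k\}$, inequality (5) and inequality (6) with $I'=[i]$ give
$$b-f(I^c)\le f(I)+T\le\sum_{j\in I}z_j+h.\tag{7}$$
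In particular, $0\le c_j\le z_j+h$. We now check the conditions of Lemma 3.2.

*Condition 1.* Fix $i$, and let $E_k$ be the event that $k$ is the first index with $\sum_{j=i+1}^k(V_j-z_j)>h$. This event depends only on the items in $I=\{i+1,\dots,k\}$. It is therefore independent of $\{S_{I^c}\ge f(I^c)\}$, which has probability at least $q$. By (7), the two events together imply $S>b$. The $E_k$ are disjoint, so $q\sum_k\Pr[E_k]\le q\eta$.

*Conditions 2 and 3.* Consider the events
$$G_j:=\{V_j>c_j\}\cap\{S_{[m]\setminus\{j\}}\ge f([m]\setminus\{j\})\}.$$
Each implies $S>b$ by (7), and $\Pr[G_j]\ge q\pi_j$. Thus $\pi_j\le\eta$. Condition 3 follows, because $\Pr[V_j\ge f(\{j\})]\ge q\ge2\eta$.

For distinct items, $\Pr[G_i\cap G_j]\le\pi_i\pi_j$. If condition 2 failed, some set of items would have total mass $s=\sum\pi_j$ with $2\eta<s\le3\eta\le q$. Bonferroni's inequality would then give the contradiction
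$$\Pr[S>b]\ge qs-s^2/2\ge qs/2>q\eta .$$

Finally, $\sum_jz_j=f([m])\le b$ by (5). Lemma 3.2 and (1) give
$$\Pi(b)\le\Pi(b+3T)+3T/N\le39\eta T+3q\eta T\le40\eta T.$$
Substituting $\eta=48n/N$ completes the proof. ∎

*Proof of the first part of Theorem 1.1.* If $N\ge23040n^2$, then Lemma 3.3 gives $n\Pi(b)\le T/12$. The claim follows by comparing (2) and (3). ∎

### 3.4 Approximate Recovery

In smaller markets, we offset the profit with the quadratic term in (3).

*Proof of the second part of Theorem 1.1.* The claim is trivial unless $N\ge81n$. Apply Lemma 3.2 with $z_j=0$, $c_j=h=2b$, and $\eta=Q(2b)\le1/N$. Conditions 1 and 3 hold because values are nonnegative and $\pi_j\le\eta$. Condition 2 holds because $\prod_j(1-\pi_j)\ge1-\eta$, which gives $\sum_j\pi_j\le-\log(1-\eta)\le2\eta$. Together with (1), we obtain
$$\Pi(b)\le26\,bQ(2b)+\int_b^{2b}Q(t)\,dt\le27\int_b^{2b}Q(t)\,dt .$$
Now use Lemma 3.1 and maximize the integrand over $Q(t)$:
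$$\mathrm{XREV}_n-\mathrm{BSPA}_N\le\int_b^{2b}\Big(27nQ(t)-\frac{N^2}6Q(t)^2\Big)dt\le\frac{3b}2\Big(\frac{27n}N\Big)^2\le\Big(\frac{81n}N\Big)^2\mathrm{BSPA}_N .$$
The claim follows from $1/(1+s)\ge1-s$. ∎

## 4 A Brunn–Minkowski Bound for Strongly Regular Items

We turn to Theorem 1.2. Fix $0<\alpha<1$, and recall that $\lambda=1-\alpha$ and $\gamma=1/\lambda$.

### 4.1 The Tail Inequality

For a single $\alpha$-strongly regular value, the tail probability raised to the power $-\lambda$ is convex. Sums lose this property, but they keep the following weaker one.

**Lemma 4.1.** *Let $S$ be a sum of independent $\alpha$-strongly regular values, and put $H(t):=\Pr[S\ge t]$ and $K:=1+2/\alpha$. For $0<\theta\le1/K$, set $\kappa:=K\theta$ and*
$$\psi(p):=\big(1-\kappa+\kappa p^{-\lambda}\big)^{-\gamma},\qquad\psi(0):=0 .$$
*Then, for all real $t_0$ and $t_1$,*
$$H\big((1-\theta)t_0+\theta t_1\big)\ge H(t_0)\,\psi\big(H(t_1)\big).$$

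*Proof.* We use induction on the number of summands. For $S=0$, the right side vanishes unless $t_0,t_1\le0$, in which case both sides equal one.

Now write $S=\widetilde S+g(P)$, where $P=U^{-\lambda}$ has density $\rho(x)=\gamma x^{-\gamma-1}$ on $(1,\infty)$. Put $t_\theta:=(1-\theta)t_0+\theta t_1$. For $i\in\{0,\theta,1\}$, define
$$A_i(x):=\Pr[\widetilde S\ge t_i-g(x)],\qquad p_i:=H(t_i)=\int A_i\rho .$$
We may assume $p_0,p_1>0$. Each $A_i$ is nondecreasing. Concavity of $g$ and the induction hypothesis give
$$A_\theta\big((1-\theta)x_0+\theta x_1\big)\ge A_0(x_0)\,\psi(A_1(x_1)).\tag{8}$$

*Transport.* For $i\in\{0,1\}$, let $x_i(r)$, $0<r<1$, be the increasing quantile function of the density $A_i\rho/p_i$. This density is supported on a half-line and is locally bounded away from zero in its interior. Hence $x_i$ is locally Lipschitz, and almost everywhere
$$x_i'=\frac{u_i}{\rho(x_i)},\qquad\text{where }u_i(r):=\frac{p_i}{A_i(x_i(r))}.$$
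Expectations in the rest of the proof are over uniform $r$. The function $u_i$ is nonincreasing, and it satisfies $u_i\ge p_i$ and $\mathbb E[u_i]=\int_{A_i>0}\rho\le1$.

Put $x_\theta:=(1-\theta)x_0+\theta x_1$. Hölder's inequality gives
$$x_\theta^{\gamma+1}\le\big((1-\theta)u_0x_0^{\gamma+1}+\theta u_1x_1^{\gamma+1}\big)\big((1-\theta)u_0^{-\lambda}+\theta u_1^{-\lambda}\big)^{\gamma}.$$
The first factor equals $\gamma x_\theta'$, so
$$\rho(x_\theta)\,x_\theta'\ge\big((1-\theta)u_0^{-\lambda}+\theta u_1^{-\lambda}\big)^{-\gamma}.$$
Write $\sigma:=u_1^\lambda$ and $M:=p_1^{-\lambda}\ge1$, so that $M\sigma\ge1$. Substituting $x=x_\theta(r)$ in the integral for $p_\theta$, and using (8) and Jensen's inequality, we find
$$p_\theta\ge p_0\,\mathbb E[Z^{-\gamma}]\ge p_0\,\mathbb E[Z]^{-\gamma},\qquad Z:=(1-\kappa+\kappa M\sigma)\Big(1-\theta+\frac{\theta u_0^\lambda}\sigma\Big).$$
It remains to prove that $\mathbb E[Z]\le1-\kappa+\kappa M$.

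*Removing $u_0$.* The coefficient of $u_0^\lambda$ in $Z$ is $\theta((1-\kappa)/\sigma+\kappa M)$. It is nonnegative, bounded, and nondecreasing in $r$. The function $u_0^\lambda$ is nonincreasing and has mean at most one. By Chebyshev's integral inequality, replacing $u_0^\lambda$ by $1$ cannot decrease $\mathbb E[Z]$. Expanding with $1/\sigma-1=(1-\sigma)+(\sigma-1)^2/\sigma$ gives
$$\mathbb E[Z]-(1-\kappa+\kappa M)\le(1-\kappa)\theta\,\mathbb E\frac{(\sigma-1)^2}\sigma-\big[\kappa M(1-\theta)-(1-\kappa)\theta\big]\,\mathbb E[1-\sigma].\tag{9}$$
Since $M\ge1$, the bracket is at least $M(\kappa-\theta)=2\theta M/\alpha$.

*Using strong regularity.* We have $\gamma-1\ge\alpha$, so for every $t>0$,
$$|t^{\gamma-1}-1|\ge|t^\alpha-1|\ge\frac{\alpha|t-1|}{\max\{1,t\}}.$$
Using $\mathbb E[\sigma^\gamma]\le1$, and then $\max\{1,\sigma\}\le M\sigma$, we obtain
$$\mathbb E[1-\sigma]\ge\mathbb E\int_1^\sigma(t^{\gamma-1}-1)\,dt\ge\frac\alpha2\,\mathbb E\frac{(\sigma-1)^2}{\max\{1,\sigma\}}\ge\frac\alpha{2M}\,\mathbb E\frac{(\sigma-1)^2}\sigma .$$
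The right side of (9) is therefore nonpositive, which completes the induction. ∎

### 4.2 The Revenue Comparison

Lemma 4.1 turns the single gap $T$ into a bound on the whole upper tail.

**Lemma 4.2.** *If the items are $\alpha$-strongly regular and $N\ge12\cdot2^\gamma n$, then for every $t>0$,*
$$Q(b+t)\le\frac{12n}N\Big(\frac{2KT}t\Big)^\gamma .$$

*Proof.* For $t\le KT$, this follows from $Q(b)\le1/N$. Otherwise, choose $T/t<\theta\le1/K$, and put $p:=H(a+t)\ge Q(b+t)$. We may assume $p>0$. Since $a+\theta t>b$, Lemma 4.1 gives
$$\frac1N\ge H(a+\theta t)\ge\frac1{12n}\big(1+K\theta p^{-\lambda}\big)^{-\gamma}.$$
Hence $K\theta p^{-\lambda}\ge(N/12n)^\lambda-1\ge\frac12(N/12n)^\lambda$. Rearrange and let $\theta\downarrow T/t$. ∎

*Proof of Theorem 1.2.* Individual rationality gives $\mathrm{XREV}_n\le\mathbb E[S_{\max}]$. A union bound gives $\mathbb E[(S_{\max}-b)^+]\le n\int_b^\infty Q$. By (3),
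$$\mathbb E[S_{\max}]-\mathrm{BSPA}_N+\frac T{12}\le\int_b^\infty\Big(nQ-\frac{N^2}6Q^2\Big)\le n\int_0^\infty\min\Big\{\frac{6n}{N^2},\,Q(b+t)\Big\}\,dt .$$
The last step holds because the middle integrand is nonpositive wherever $Q\ge6n/N^2$.

The bound in Lemma 4.2 equals $6n/N^2$ at $t_*:=2KT(2N)^\lambda$. The right side is therefore at most
$$\frac{6n^2}{N^2}\cdot\frac{\gamma\,t_*}{\gamma-1}\le\frac{24Kn^2}{\alpha N^{1+\alpha}}\,T .$$
This is at most $T/12$ once $N^{1+\alpha}\ge288Kn^2/\alpha$. For large enough $C_\alpha$, the assumption $N\ge C_\alpha n^{2/(1+\alpha)}$ implies both this condition and that of Lemma 4.2. ∎

## 5 Matching Lower Bounds

We now prove Theorem 1.3. Fix $0\le\alpha<1$. The constants $C_1,C_2,\dots$ below depend only on $\alpha$, and $\varepsilon\in(0,1)$ will be chosen small in terms of them.

### 5.1 A Two-Item Instance

Suppose $n\le N\le\varepsilon n^{2/(1+\alpha)}$, which forces $n\ge2$. Put
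$$\Delta:=\frac{\varepsilon n^2}{N^2},\qquad d:=\varepsilon\Delta=\Big(\frac{\varepsilon n}N\Big)^2 .$$
The two item values are
$$X:=\big(1+d(nU)^4\big)^{-\lambda/4},\qquad Y:=\min\Big\{2,\Big(\frac\Delta{nU'}\Big)^\lambda\Big\}.$$
We will show that second-price revenue is at most $1+O(d)$, while a pooling auction earns $1+\Omega(\Delta)$.

Both values are $\alpha$-strongly regular. The value $Y$ is a capped linear function of $(U')^{-\lambda}$. As a function of $P=U^{-\lambda}$, the value $X$ has the positive, decreasing derivative $dn^4(P^{4/\lambda}+dn^4)^{-1-\lambda/4}$.

The bundle value is at most $3$. We also have $\Pr[Y\ge t]\le(\Delta/n)t^{-\gamma}$, with equality at $t=2$. Finally, the function $s\mapsto1-(1+s)^{-\lambda/4}$ is increasing and concave, is at most $s$, and is at least $\lambda/8$ at $s=1$. Hence
$$\tfrac\lambda8\min\{1,d(nU)^4\}\le1-X\le d(nU)^4 .\tag{10}$$

### 5.2 The Revenue Bounds

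**Lemma 5.1.** *For sufficiently small $\varepsilon$, the second-price auction with $N$ bidders and any anonymous reserve earns at most $1+C_1d$.*

*Proof.* For $t>0$, the tail bound for $Y$ and (10) give
$$\Pr[S\ge1+t]\le\frac\Delta n\,\mathbb E\big[(t+1-X)^{-\gamma}\big]\le\frac{\Delta}n\Big(\frac8\lambda\Big)^\gamma\Big(1+\int_0^\infty\big(t+d(nu)^4\big)^{-\gamma}du\Big).$$
The integral is a constant multiple of $n^{-1}d^{-\gamma}(d/t)^{\gamma-1/4}$. Moreover, $N\Delta/n=\sqrt d$, and the assumption $N\le\varepsilon n^{2/(1+\alpha)}$ is equivalent to $\sqrt d/n\le d^\gamma$. Since $\gamma\ge1$, it follows that
$$N\Pr[S\ge1+t]\le C_2\big(\sqrt d+(d/t)^{3/4}\big)\qquad(t\ge d).\tag{11}$$
Using $B_N(s)\le\min\{1,Ns\}^2$ and $S\le3$, we get
$$\int_1^\infty B_N(Q(t))\,dt\le d+C_2^2\int_d^2\big(\sqrt d+(d/t)^{3/4}\big)^2dt\le C_3d .$$

With reserve $r$, the revenue is at most
$$r\min\{1,N\Pr[S\ge r]\}+\int_r^\infty B_N(Q(t))\,dt.$$
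Choose $C_4\ge1$ with $C_2C_4^{-3/4}\le1/6$, and take $\varepsilon\le1/(6C_2)$. If $r\le1+C_4d$, the revenue is at most $1+(C_3+C_4)d$. If $1+C_4d<r\le3$, then (11) and $\sqrt d\le\varepsilon$ bound the first term by $1$, so the revenue is at most $1+C_3d$. Larger reserves earn nothing. ∎

**Lemma 5.2.** $\ \mathrm{BREV}_n\ge1-121d+2^{-\gamma}\Delta/16$.

*Proof.* Give a bundle bid $s$ the score $\min\{s,1-d\}$ if $s<2$, and the score $2$ otherwise. Award the bundle to the highest score, breaking ties toward the smaller index, and charge the winner's threshold bid. The allocation is monotone, so the auction is truthful.

Let $U_{(2)}$ be the second-smallest of the bidders' draws of $U$. The price is at least the second-highest score. By (10), it is thus at least $1-d-d(nU_{(2)})^4$. This lower bound has mean at least $1-121d$, because
$$\mathbb E\big[U_{(2)}^4\big]=\frac{120}{(n+1)(n+2)(n+3)(n+4)} .$$

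Now suppose that one of the first $\lfloor n/2\rfloor$ bidders has $U\le1/n$, and one of the remaining bidders has $Y=2$. We claim that the price is $2$. This is clear if two bidders have score $2$. Otherwise the winner is in the second group, and an earlier bidder with score $1-d$ defeats any bid below $2$.

On this event, the price exceeds the preceding lower bound by at least $1$. The event has probability at least
$$\big(1-e^{-1/3}\big)\big(1-e^{-2^{-\gamma}\Delta/2}\big)\ge2^{-\gamma}\Delta/16 .\qquad∎$$

*Proof of Theorem 1.3.* Since $d=\varepsilon\Delta$, we can fix $\varepsilon$ so small that the two lemmas leave a revenue gap of at least $2^{-\gamma}\Delta/32$. As $\mathrm{BREV}_n\le3$, the theorem holds with $c_\alpha:=2^{-\gamma}\varepsilon/96$. ∎

## 6 Conclusion and Discussion

When independent regular items must go to a single winner, the Bulow–Klemperer count rises from $n+1$ to $\Theta(n^2)$ as soon as there is a second item. Further items and arbitrary lotteries change it by at most a constant factor. Strong regularity lowers the exponent to $2/(1+\alpha)$.

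Our constants are large, and it would be interesting to find the exact count for two original bidders. The lower bound is also specific to second-price auctions. It leaves open whether a prior-independent auction that sees only bundle bids, but may pool them, can match $\mathrm{XREV}_n$ with nearly linear competition.

## Appendix A: Basic Binomial Bounds

*Proof of Lemma 2.1.* For $s\le1/N$,
$$B_N(s)\ge\binom N2s^2(1-s)^{N-2}\ge\frac{N^2s^2}2\Big(1-\frac1N\Big)^{N-1}\ge\frac{N^2s^2}{2e}.$$
Since $2e<6$ and $B_N$ is nondecreasing, the first claim follows.

For $s\ge1/N$, we have $1+(N-1)s\le2^{Ns}$. Also, $N-1-n\ge N\log2$. Therefore
$$1-B_N(s)=(1-s)^{N-1}\big(1+(N-1)s\big)\le(1-s)^n\,e^{-(N-1-n)s}\,2^{Ns}\le(1-s)^n .\qquad∎$$
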